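# NO TANGENT SPACE CLOSES THE GAP: A DIMENSION-FREE LAW FOR GAUSSIAN TRANSPLANTS IN CONSTANT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curved representation spaces carry two natural reference distributions: the intrinsic maximum-entropy law, and a Gaussian transplanted from a tangent space. For one particular transplant in fixed dimension $d$, their Kullback–Leibler (KL) divergence is known to be asymptotic to $C_d\tau^4$ as the product $\tau$ of absolute curvature and dispersion tends to zero. We determine the gap when the base point, tangent mean and full covariance of the transplant are all optimized. On spheres and hyperbolic spaces, the optimal gap is comparable to $\min\{\tau^4,1\}$ at every scale, with constants independent of dimension. It is asymptotic to $C_d\tau^4$ uniformly in $d$, so no retuning improves even the leading constant. At large hyperbolic scales, it converges to the smallest divergence of a Gaussian from a Cauchy-type law. In contrast, the standard moment-matched transplant has a gap of order $\sqrt\tau$, which we compute up to a universal additive constant.

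## 1 INTRODUCTION

Distribution matching in self-supervised learning requires a reference distribution on the representation space. In curvature $K$, maximizing entropy under a budget $\rho$ on the mean squared geodesic radius gives the Riemannian normal law (Pennec, 2006). A common substitute pushes a Gaussian through the exponential map (Nagano et al., 2019; Mathieu et al., 2019). The substitute is easy to sample, and one would like to know how much it loses.

Anonymous (2027, Proposition 3) studies the centered isotropic Gaussian placed at the center of the target, with matched second moment. For fixed $d\ge2$, its KL gap satisfies

$$\Delta=C_d\tau^4+o(\tau^4)\quad\text{as }\tau=|K|\rho\to0,\qquad C_d=\frac{(d-1)^2(d+2)}{8100\,d^3}.\tag{1}$$

That work also shows that changing the variance cannot make the gap zero.

Three questions remain. First, a transplant also has a base point, a mean and a covariance matrix. Moving the base point creates new curvature terms of the same order as those behind Eq. 1, and these might cancel. Second, the error in Eq. 1 is not controlled in high dimension, where the log-Jacobian has size $d\tau$. Third, the expansion gives no estimate away from the flat limit.

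We answer all three. Our contributions are the following:

- We prove that the gap, minimized over **all** Gaussian transplants, has order $\min\{\tau^4,1\}$ for both signs of curvature, in every dimension and at every scale.
- We find its sharp constants at both ends. Equation 1 survives complete retuning, uniformly in $d$, and the large-scale hyperbolic limit is an explicit positive number.
- For the moment-matched transplant in hyperbolic space, we show that $C_d\tau^4$ is an upper bound at every scale, and we determine the large-scale gap up to a dimension-free additive constant.

## 2 RELATED WORK

**Intrinsic and wrapped references.** Exponential-wrapped laws on symmetric spaces are developed by Chevallier et al. (2022). The family with a free base point, mean and covariance is used by de Surrel et al. (2025) on positive definite matrices. Yokota (2026) shows that the two hyperbolic Gaussians, at a fixed variance parameter, concentrate on different scales as $d\to\infty$. The closest result to ours is Eq. 1. The constant $C_d$, and its derivation by projecting out the quadratic part of the log-Jacobian, are due to Anonymous (2027).

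**Limits of Gaussian approximation.** David (2026) also asks whether a mismatch survives a free base point, mean and covariance. He proves positive Wasserstein gaps for certain regression posteriors under a Fisher metric, using weak limits of Gaussians and a separate analysis of escaping base points. Our large-scale lower bound uses the same kind of compactness argument. In Euclidean variational inference, Katsevich & Rigollet (2023) analyze Gaussian approximation through Hermite expansions, and Margossian & Saul (2024) study the role of elliptical symmetry.

## 3 PRELIMINARIES

### 3.1 Intrinsic References and Gaussian Transplants

Let $\mathcal E_{K,d}$ be the sphere or hyperbolic space of dimension $d\ge2$ and curvature $K\ne0$. Let $r$ be the distance to a fixed point $o$. The intrinsic reference $\nu$ has density proportional to $e^{-\lambda r^2}$ with respect to volume, where $\lambda>0$. Put $\rho=\mathbb E_\nu r^2$ and $\tau=|K|\rho$. For $K<0$ every $\rho>0$ occurs. For $K>0$ every $\rho$ below the second moment of the uniform law occurs.

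**Definition 1 (Fully Retuned Gap).** A *Gaussian transplant* is the image under $\exp_p$ of a nondegenerate Gaussian $\mathcal N(m,\Sigma)$ on the tangent space at any point $p$. For $K>0$, the Gaussian is first conditioned on the injectivity ball, as in Anonymous (2027). Define

$$\Delta^*(K,\rho,d)=\inf_{G\text{ a Gaussian transplant}}D_{\rm KL}(G\|\nu).$$

We keep the symbol $\Delta$ for the gap of the transplant with $p=o$, $m=0$, isotropic $\Sigma$ and $\mathbb E r^2=\rho$. Thus $\Delta^*\le\Delta$.

Both gaps are unchanged by rescaling the metric, so we take $K=\pm1$ and $\rho=\tau$. We write $n=d-1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal unless stated otherwise. Note that $1/16200\le C_d<1/8100$.

### 3.2 Volume Geometry from an Arbitrary Base Point

Write $\operatorname{sn},\operatorname{cs},\operatorname{ct}$ for $\sin,\cos,\cot$ when $K=1$, and for their hyperbolic versions when $K=-1$. Let $L=\operatorname{dist}(p,o)$. Choose orthonormal tangent coordinates $u=(t,y)\in\mathbb R\times\mathbb R^n$ with $\exp_p(L,0)=o$. Put

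$$s=|y|^2,\qquad w=R^2=t^2+s,\qquad S=S(w)=\frac{\operatorname{sn}R}{R},\qquad g=\log S.$$

Euler's product gives

$$g(w)=\sum_{j\ge1}\log\Big(1-\frac{Kw}{\pi^2j^2}\Big),\qquad g''(w)=-\sum_{j\ge1}\frac1{(\pi^2j^2-Kw)^2}.\tag{2}$$

We identify measures with their pullbacks to the tangent space, restricted to $R<\pi$ when $K=1$. The volume element is $S^n\,du$. Hence $\nu$ has Lebesgue density proportional to $e^{-V}$, where

$$V(t,s)=\lambda r^2-ng(w),\qquad \operatorname{cs}r=\operatorname{cs}L\operatorname{cs}R+K\,tS\operatorname{sn}L.\tag{3}$$

Let $v$ be the cosine of the angle at $o$ between the direction to the point and the continuation of the geodesic from $p$. Under $\nu$, the variable $v$ is independent of $r$ and has density proportional to $(1-v^2)^{n/2-1}$. Spherical and hyperbolic trigonometry give

$$\begin{aligned}
\operatorname{cs}R&=\operatorname{cs}L\operatorname{cs}r-Kv\operatorname{sn}L\operatorname{sn}r,&\qquad St&=\operatorname{sn}L\operatorname{cs}r+v\operatorname{cs}L\operatorname{sn}r,\\
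S^2s&=(1-v^2)\operatorname{sn}^2r,& dt\,ds&=2S^{-2}\operatorname{sn}^2r\,dr\,dv.
\end{aligned}\tag{4}$$

The last identity comes from comparing the volume elements at $p$ and $o$. Derivatives in $t$ or $s$ refer to the coordinates $(t,s)$. Derivatives in $r$ or $v$ refer to $(r,v)$.

## 4 THE GAP UNDER COMPLETE RETUNING

Let $\omega_n$ be the area of the unit $n$-sphere. The stereographic image $\Pi_n$ of its uniform law has density $2^n\omega_n^{-1}(1+|x|^2)^{-n}$ on $\mathbb R^n$. For $n=1$ this is the Cauchy law. Define

$$\kappa_d=\min_{\beta>0}D_{\rm KL}\big(\mathcal N(0,\beta I_n)\,\|\,\Pi_n\big).$$

The divergence tends to infinity as $\beta\to0$ or $\beta\to\infty$. The minimum is therefore attained, and it is positive because $\Pi_n$ is not Gaussian.

**Theorem 1 (Dimension-Free Law for the Fully Retuned Gap).**

(i) There are universal constants $c,C>0$ such that, for all $K\ne0$, $d\ge2$ and $\lambda>0$,
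$$c\min\{\tau^4,1\}\le\Delta^*(K,\rho,d)\le C\min\{\tau^4,1\}.$$

(ii) For either sign of curvature,
$$\lim_{\tau\to0}\ \sup_{d\ge2}\left|\frac{\Delta^*}{C_d\tau^4}-1\right|=0.$$
The same holds with $\Delta$ in place of $\Delta^*$.

(iii) For $K<0$ and fixed $d$, we have $\Delta^*\to\kappa_d$ as $\tau\to\infty$.

*Proof.* See Section 6. □

Part (ii) contains Eq. 1 and rests on an exact cancellation. Let $z$ be the squared displacement of the base point, in units of the per-coordinate variance. The leading term of our lower bound is proportional to

$$n(n+1)(n+3)+(12n+10)z^2+4z^3.$$

A small displacement does reduce the quartic mismatch. It also creates a cubic mismatch, whose cost equals that gain to first order in $z$ and exceeds it for every $z>0$.

In part (iii), the base point of a nearly optimal transplant escapes to infinity. Such a transplant can fit the radial profile, and only an angular mismatch remains.

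## 5 COMPARISON WITH THE MOMENT-MATCHED TRANSPLANT

Keeping the standard transplant gives a different large-scale behavior. Define

$$B_d=(d-1)\left(1-\sqrt{\frac2d}\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\right).$$

These numbers are positive and tend to $1/4$.

**Theorem 2 (Global Moment-Matched Gap).** Let $K<0$ and $d\ge2$. For every $\tau>0$,

$$\Delta\le\min\{C_d\tau^4,\ B_d\sqrt\tau\}.$$

For $\tau\ge1$, with a universal constant $C$,

$$\left|\Delta-B_d\sqrt\tau+\tfrac14\log\tau\right|\le C.$$

*Proof.* See Appendix B.6. □

Together, the two theorems show that $C_d$ and $B_d$ are both optimal and that $\Delta\asymp\min\{\tau^4,\sqrt\tau\}$ uniformly in $d$. Retuning gains nothing to leading order near the flat limit, and gains a factor of order $\sqrt\tau$ at large hyperbolic scales.

## 6 SHARP BOUNDS VIA AXIAL DECOMPOSITION

The target is invariant under rotations of $y$. We use this to reduce every transplant, in every dimension, to an approximation problem in two variables. Let

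$$\mathcal Q=\operatorname{span}\{1,t,t^2,s\}.$$

**Proposition 1 (Axial Reduction).** There is a universal function $\Psi$, with $\Psi(x)\gtrsim\min\{x^2,1\}$ and $\Psi(x)\sim x^2/2$ as $x\downarrow0$, such that every transplant $G$ satisfies

$$D_{\rm KL}(G\|\nu)\ge\mathbb E_\nu\Psi(|V-Q|)\quad\text{for some }Q\in\mathcal Q.$$

Suppose also that $K=-1$ and $D_{\rm KL}(G\|\nu)\to0$ along a sequence of parameters. Then there are tangent Gaussians $G_0$ with $\|G_0-\nu\|_{\rm TV}\to0$ under which $y$ is centered, isotropic and independent of $t$.

*Proof.* See Appendix B.1. □

Every element of $\mathcal Q$ has constant $s$-derivative. The next identity measures the failure of this property for $V$.

**Proposition 2 (Curvature Obstruction).** Let $W=\partial_sV$ and $D=tS\operatorname{sn}L$. Then

$$W=\frac{\lambda r}{\operatorname{sn}r}\big(S\operatorname{cs}L-2Dg'(w)\big)-ng'(w),\tag{5}$$

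$$\partial_vW=|g''(w)|\left(n+\frac{2\lambda r}{\operatorname{sn}r}D\right)\frac{2\operatorname{sn}L\operatorname{sn}r}{S}.\tag{6}$$

*Proof.* See Appendix B.2. □

**Proposition 3 (Lower Bounds in Three Regimes).** Consider any sequence of parameters and transplants $G$. The dimension may vary.

(a) If $\tau\to0$ and $L\to0$, then $\liminf D_{\rm KL}(G\|\nu)/(C_d\tau^4)\ge1$.

(b) If $\tau$ is bounded and $\tau+L$ is bounded away from zero, then $\liminf D_{\rm KL}(G\|\nu)/\tau>0$.

(c) If $\tau\to\infty$, then $\liminf D_{\rm KL}(G\|\nu)>0$. For fixed $d$, this lower limit is at least $\kappa_d$.

*Proof.* See Appendices B.3–B.5. □

**Proposition 4 (Matching Constructions).**

(a) For $\tau$ below a universal threshold, $\Delta\le(1+O(\tau))C_d\tau^4$.

(b) For all parameters, $\Delta^*\lesssim1$.

(c) For $K<0$ and fixed $d$, $\limsup_{\tau\to\infty}\Delta^*\le\kappa_d$.

*Proof.* See Appendix B.7. □

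*Proof of Theorem 1.* Proposition 4 gives all the upper bounds.

If the lower bound in (i) failed, some sequence would satisfy $D_{\rm KL}(G\|\nu)/\min\{\tau^4,1\}\to0$. A subsequence would fall into one of the three regimes of Proposition 3, and each regime excludes this.

If $\tau\to0$, every sequence has a subsequence in regime (a) or (b). In regime (b), $D_{\rm KL}(G\|\nu)/\tau^4\to\infty$. This proves the uniform lower bound in (ii), and $\Delta\ge\Delta^*$ transfers it to $\Delta$. The lower bound in (iii) is Proposition 3(c). □

## 7 CONCLUSION

The fourth-order gap belongs to the whole family of Gaussian transplants, with the same leading constant and uniformly in dimension. At large hyperbolic scales, the unbounded growth of the standard gap can be avoided, but a positive gap always remains.

Our lower bounds use compactness. They provide neither a numerical value of $c$ in Theorem 1(i) nor a rate for the lower bound in Theorem 1(ii). On the sphere, we treat Gaussians conditioned on the injectivity ball and do not cover Gaussians wrapped beyond it.

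## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176, 1955.

Anonymous. Uniformity is relative: A maximum-entropy principle across representation geometries. Under review at ICLR, 2027.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

E. Chevallier, D. Li, Y. Lu, and D. Dunson. Exponential-wrapped distributions on symmetric spaces. *SIAM Journal on Mathematics of Data Science*, 4(4):1347–1368, 2022.

R. P. David. When geometry is not enough: Expressivity limits of Fisher-metric Gaussian approximations. arXiv:2612.09160, 2026.

T. de Surrel, F. Lotte, S. Chevallier, and F. Yger. Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512, 2025.

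A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168, 2023.

C. C. Margossian and L. K. Saul. Variational inference in location-scale families: Exact recovery of the mean and correlation matrix. arXiv:2410.11067, 2024.

E. Mathieu, C. Le Lan, C. J. Maddison, R. Tomioka, and Y. W. Teh. Continuous hierarchical representations with Poincaré variational auto-encoders. In *NeurIPS*, 2019.

Y. Nagano, S. Yamaguchi, Y. Fujita, and M. Koyama. A wrapped normal distribution on hyperbolic space for gradient-based learning. In *ICML*, 2019.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

X. Pennec. Intrinsic statistics on Riemannian manifolds: Basic tools for geometric measurements. *Journal of Mathematical Imaging and Vision*, 25(1):127–154, 2006.

X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418, 2019.

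L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

S. Yokota. Radial hyperbolic measures: Shell geometry, pyramid limits, and Gaussian phase transitions. arXiv:2607.27605, 2026.

## A STANDARD TOOLS AND RADIAL ESTIMATES

We use the following published results.

**(T1) Hypercontractivity** (Nelson, 1973). A polynomial $P$ of degree at most $j$ in a Gaussian vector satisfies $\|P\|_k\le(k-1)^{j/2}\|P\|_2$ for $k\ge2$.

**(T2) Uniform finiteness** (van den Dries & Miller, 1994; van den Dries, 1998, Chapter 3). Suppose a subset of $\mathbb R^k\times\mathbb R$ is definable in the real field with exponentiation and restricted analytic functions. Then there is $N_0$ such that each fiber over $\mathbb R^k$ is a union of at most $N_0$ intervals and points.

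**(T3) Anderson's inequality** (Anderson, 1955). Translating a centered Gaussian cannot increase the probability of a convex set symmetric about the origin.

We also use data processing for KL, its joint weak lower semicontinuity, and the resulting bound

$$G(A)\le\frac{D_{\rm KL}(G\|\nu)+\log2}{\log(1/\nu(A))}.\tag{7}$$

Let $q(r)\propto\operatorname{sn}^n(r)e^{-\lambda r^2}$ be the radial density of $\nu$, and let $U=-\log q$. Its mode $r_0$ satisfies

$$2\lambda r_0=n\operatorname{ct}r_0,\qquad\text{and}\qquad U''(r)=2\lambda+n/\operatorname{sn}^2r.\tag{8}$$

In particular, $r_0<\pi/2$ when $K=1$. Put $I=[r_0(1-\frac1{2\sqrt n}),r_0]$.

**Lemma 1 (Radial Estimates).**

(a) $\mathbb E_\nu(r-r_0)^2\le r_0^2/n$. For $K=-1$, it is also at most $r_0/n$.

(b) If $r_0\le T$, then $q\asymp\sqrt n/r_0$ on $I$, with constants depending only on $T$.

(c) $\tau\asymp r_0^2$. As $\tau\to0$, $r_0^2/n=(1+O(\tau))\tau/d$.

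*Proof.* For $K=-1$, Eq. 8 gives $U''\ge2\lambda\ge n/\min\{r_0,r_0^2\}$. For $K=1$, it gives $U''\ge2\lambda+n\ge n/r_0^2$, since $x\cot x+x^2\ge1$ on $(0,\pi/2]$. Integration by parts gives $\mathbb E[(r-r_0)U']=1$, which proves (a).

On $[r_0/2,r_0]$ we have $U''\lesssim_T n/r_0^2$. Thus $q\asymp q(r_0)$ on $I$, and $q(r_0)\lesssim\sqrt n/r_0$. Integrating $q(r)\le q(r_0)e^{-n(r-r_0)^2/(2r_0^2)}$ gives the reverse bound. This proves (b).

By (a), $\sqrt\tau\le2r_0$ always, and $\sqrt\tau\ge r_0/2$ when $r_0\ge4$. For $r_0\le4$, part (b) gives $\tau\gtrsim r_0^2$.

Finally, $\mathbb E[rU']=1$ reads $2\lambda\tau=1+n\mathbb E[r\operatorname{ct}r]$. We have $|r\operatorname{ct}r-1|\lesssim r^2$, except when $K=1$ and $r>\pi/2$. In that range, for small $r_0$,

$$q(r)/\sin r\le q(\pi/2)\lesssim(\sqrt n/r_0)e^{-cn/r_0^2}\lesssim\tau.$$

Hence $2\lambda\tau=d(1+O(\tau))$. Equation 8 gives $2\lambda r_0^2=n(1+O(\tau))$, which completes (c). □

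## B PROOFS AND DERIVATIONS

In Appendices B.3–B.5 we pass freely to subsequences. This is legitimate because it suffices to prove each bound along some further subsequence of any given subsequence.

### B.1 Axial Reduction (Proposition 1)

Write $f=\log(dG/d\nu)=V-\widetilde Q$, where $\widetilde Q$ is a polynomial of degree two in $u$. Then $D_{\rm KL}(G\|\nu)=\mathbb E_\nu\psi(f)$, where $\psi(x)=xe^x-e^x+1$. Since $\psi'(x)=xe^x$,

$$\psi(x)\gtrsim\min\{x^2,1\},\qquad\psi(x)\ge x^2/2-|x|^3/3.$$

Condition on $(t,s)$. Then $y$ is uniform on a sphere and $V$ is constant. The conditional mean $Q$ of $\widetilde Q$ belongs to $\mathcal Q$.

On this sphere, $f$ is an orthogonal sum of a constant, a linear form and a traceless quadratic form. The inequality $\|P\|_4\le3\|P\|_2$ from (T1) transfers to the sphere for each of these homogeneous parts. Indeed, a standard Gaussian vector has independent length and direction, and every power of its length has $L^4$ norm at least its $L^2$ norm. Hence $\|f\|_4\lesssim a$, where $a=\|f\|_2\ge|V-Q|$ and the norms are conditional.

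The Paley–Zygmund inequality and the two bounds on $\psi$ now give

$$\mathbb E[\psi(f)\mid t,s]\ge\max\big\{c\min\{a^2,1\},\ a^2/2-Ca^3\big\}.$$

Take $c<1/2$, and let $\Psi(x)$ be the infimum of the right side over $a\ge x$. This function has the stated properties.

For the second claim, conditional Jensen gives $\mathbb E_\nu e^{V-Q}\le\mathbb E_\nu e^f=1$. The first claim gives $V-Q\to0$ in probability. Therefore

$$\mathbb E_\nu|e^{V-Q}-1|\le2\,\mathbb E_\nu(1-e^{V-Q})_+\to0.$$

Let $G_0$ be the normalization of $e^{V-Q}\nu$. Its Lebesgue density is proportional to $e^{-Q}$, so it is a Gaussian of the required form. □

### B.2 Curvature Obstruction (Proposition 2)

We have $\frac{d}{dw}\operatorname{cs}\sqrt w=-KS/2$ and $S'=Sg'$. Differentiating Eq. 3 gives

$$\partial_s(r^2)=\frac r{\operatorname{sn}r}\big(S\operatorname{cs}L-2tS'\operatorname{sn}L\big),\tag{9}$$

which proves Eq. 5. By Eq. 4,

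$$\partial_vw=2\operatorname{sn}L\operatorname{sn}r/S,\qquad\partial_vD=\operatorname{sn}L\operatorname{cs}L\operatorname{sn}r.$$

When Eq. 5 is differentiated in $v$, the terms containing $g'$ cancel, because $S\operatorname{cs}L\,\partial_vw=2\partial_vD$. The terms containing $g''<0$ give Eq. 6. □

### B.3 The Near-Flat Regime (Proposition 3(a))

Assume that $K$ is fixed and that $n$ is either constant or tends to infinity. Put

$$\sigma^2=r_0^2/n,\qquad z=L^2/\sigma^2,\qquad\mu^2=L^2+r_0^2=\sigma^2(n+z)\to0,\qquad h=t-L.$$

**Step 1: expansion of the potential.** Give $L,t,h$ weight one and $s$ weight two. The function $r^2$ is analytic in $(L,t,s)$ near zero. Up to terms of weight at least six, the two factors in Eq. 9 are

$$1+\frac{Kr^2}6+\frac{7r^4}{360},\qquad 1-K\Big(\frac{L^2}2+\frac w6-\frac{Lt}3\Big)+\frac{L^4}{24}+\frac{L^2w}{12}+\frac{w^2}{120}-\frac{L^3t}{18}-\frac{Ltw}{30}.$$

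Since $r^2=h^2$ at $s=0$, a first integration gives $r^2=h^2+s-KL^2s/3+\cdots$. This is the familiar expansion of squared distance (see Pennec, 2019). Substituting it back gives

$$\partial_s(r^2)=1-\frac{KL^2}3-\frac{L^2}{45}(L^2-4Lt+t^2+2s)+\cdots,$$

and hence

$$r^2=h^2+s-\frac K3L^2s-\frac{L^2s}{45}(h^2+s-2Lh-2L^2)+L^2E.$$

Here $E$ is analytic and all its terms have weight at least six. The factor $L^2$ is present because Eq. 3 gives $r^2=w-2Lt+O(L^2)$ at fixed $(t,s)$.

Using $g(w)=-Kw/6-w^2/180+O(w^3)$, we obtain, modulo $\mathcal Q$,

$$V\equiv-\frac{\lambda L^2}{45}s(h^2+s-2Lh)+\frac n{180}\big[(h^2+s)^2+4Lh(h^2+s)\big]+\mathcal R.\tag{10}$$

The remainder $\mathcal R$ is a combination of two fixed analytic functions of weight at least six. Their coefficients are $\lambda L^2$ and $n$, both $O(\mu^2/\sigma^2)$.

**Step 2: normalized coordinates.** Let $(t_0,s_0)$ correspond to $(r,v)=(r_0,0)$. By Eq. 4, $t_0=L(1+O(\mu^2))$ and $s_0=r_0^2(1+O(\mu^2))$. Define

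$$\xi=\frac{t-t_0}\sigma,\qquad\chi=\frac{ns}{s_0},\qquad\zeta=\frac{\chi-n}{\sqrt{2n}}.$$

Fix a bounded rectangle of values of $(\xi,\zeta)$ containing the origin. Constants in this step may depend on it. By Taylor's theorem, a smooth function $\phi(t,s)$ differs there from its Taylor terms in $1$, $t-t_0$, $(t-t_0)^2$ and $s-s_0$ by

$$O\big(\sigma^3\sup|\phi_{ttt}|+\sigma^3\sqrt n\sup|\phi_{ts}|+\sigma^4n\sup|\phi_{ss}|\big).\tag{11}$$

On the rectangle, $|h|\lesssim\mu$ and $s\lesssim\mu^2$. Thus $\mathcal R_{ttt}$ and $\mathcal R_{ts}$ are $O(\mu^5/\sigma^2)$, and $\mathcal R_{ss}=O(\mu^4/\sigma^2)$. It follows that

$$\mathcal R\equiv O(r_0\mu^5)\pmod{\mathcal Q}.\tag{12}$$

The same calculation with weight four bounds Eq. 11 by $O(r_0\mu^3)$ for $\phi=V$.

The function $s^{n/2}e^{-V}=\operatorname{sn}^n(r)e^{-\lambda r^2}(1-v^2)^{n/2}$ is stationary at $(t_0,s_0)$. At that point, therefore, $V_t=0$ and $V_s=n/(2s_0)$. Also $\sigma^2V_{tt}=1+O(\mu^2)$, by Step 1 and Eq. 8. So, uniformly on bounded sets,

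$$V=\text{const}+\xi^2/2+\chi/2+o(1).$$

Let $\gamma_n$ be the law of $(\xi,\zeta)$ when $\xi$ is standard normal and $\chi$ is an independent chi-square variable with $n$ degrees of freedom. Let $\gamma=\gamma_n$ if $n$ is constant. Otherwise let $\gamma$ be the standard Gaussian on $\mathbb R^2$.

The laws of $(\xi,\zeta)$ under $\nu$ are tight. Indeed, $r-r_0=O_P(\sigma)$ and $v=O_P(n^{-1/2})$, while for $r\le1$ Eq. 4 gives

$$|\partial_rt|\lesssim1,\qquad|\partial_vt|+|\partial_rs|\lesssim r,\qquad|\partial_vs|\lesssim r^2.$$

The density of $(t,s)$ is proportional to $s^{n/2-1}e^{-V}$. Tightness fixes its normalization, so the density of $(\xi,\zeta)$ converges pointwise to that of $\gamma$.

**Step 3: distance from $\mathcal Q$.** We have $h=\sigma(\xi+O(\mu^2\sqrt z))$, $s=\sigma^2\chi(1+O(\mu^2))$ and $2\lambda\sigma^2=1+O(\mu^2)$. The three errors do not depend on $(\xi,\chi)$. Without them, the polynomial in Eq. 10 equals $-\sigma^4P/180$, where

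$$P=(2z-n)\chi^2+2(z-n)\chi\xi^2-n\xi^4-4\sqrt z\,(z+n)\chi\xi-4n\sqrt z\,\xi^3.$$

Modulo $\mathcal Q$, its five monomials equal

$$\chi^2-2(n+2)\chi+n(n+2),\quad(\chi-n)(\xi^2-1),\quad\xi^4-6\xi^2+3,\quad(\chi-n)\xi,\quad\xi^3-3\xi.$$

In $L^2(\gamma_n)$ these are orthogonal to one another and to $\mathcal Q$. Their squared norms are $8n(n+2)$, $4n$, $24$, $2n$ and $6$. The squared distance from $P$ to $\mathcal Q$ is therefore

$$\begin{aligned}
N(z)&=8n\big[(n+2)(2z-n)^2+2(z-n)^2+3n+4z(z+n)^2+12nz\big]\\
&=8n\big[n(n+1)(n+3)+(12n+10)z^2+4z^3\big].
\end{aligned}$$

In particular, $N(z)\ge N(0)$ and $N(z)\asymp n(n+z)^3$. Put

$$\varepsilon=\sigma^4\sqrt{N(z)}/180\asymp r_0\mu^3.$$

Restoring the three errors introduces no new monomials outside $\mathcal Q$. It changes the first three coefficients of $P$ by $O(\mu^2(n+z))$ and the last two by $O(\mu^2\sqrt z\,(n+z))$. The resulting change in the projection has norm $O(\mu^2\sqrt{N(z)})$. The remainder in Eq. 12 is $O(\mu^2\varepsilon)$.

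The five normalized polynomials converge locally uniformly as functions of $(\xi,\zeta)$. When $n\to\infty$, their limits are the corresponding Hermite products. Along a subsequence, there are consequently $Q^0\in\mathcal Q$ such that

$$(V-Q^0)/\varepsilon\to F\quad\text{locally uniformly},$$

where $\|F\|_{L^2(\gamma)}=1$ and $F$ is orthogonal to $1,\xi,\xi^2,\zeta$.

**Step 4: passage to KL.** We may assume that $D_{\rm KL}(G\|\nu)/\varepsilon^2$ is bounded. Take $Q$ from Proposition 1. Then $(V-Q)/\varepsilon$ is bounded in probability, and so is $(Q-Q^0)/\varepsilon$.

The coefficients of the latter in the basis $1,\xi,\xi^2,\zeta$ are bounded. Otherwise, normalizing them would produce a nonzero polynomial vanishing $\gamma$-almost everywhere. We may thus assume that $(Q-Q^0)/\varepsilon\to Q_\infty$. Fatou's lemma gives

$$\liminf\frac{D_{\rm KL}(G\|\nu)}{\varepsilon^2}\ge\frac12\|F-Q_\infty\|_{L^2(\gamma)}^2\ge\frac12.$$

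Finally, by Lemma 1(c),

$$\frac{\varepsilon^2}2\ge\frac{\sigma^8N(0)}{2\cdot180^2}=C_d(d\sigma^2)^4=(1+O(\tau))C_d\tau^4.\qquad\square$$

### B.4 Bounded Scales (Proposition 3(b))

Here $r_0\le T$ for some $T$. Constants may depend on $T$ and on the positive lower bounds specified in each case, but not on the index of the sequence.

Let $J$ be $[0,\frac1{2\sqrt n}]$ or its negative, chosen so that $v\operatorname{cs}L\ge0$ on $J$. Put $\mathcal B=I\times J$. By Lemma 1(b), the density of $(r,v)$ on $\mathcal B$ is comparable to $n/r_0$, and hence to $1/|\mathcal B|$.

**Lemma 2 (From Derivatives to Divergence).** Suppose that $S\le S_*$ and $r_0|\partial_rt|+|\partial_vt|\le M$ on $\mathcal B$. Suppose also that $|\partial_vW|\ge\Lambda$ throughout $\mathcal B$, or that $r_0|\partial_rW|\ge\Lambda$ throughout $\mathcal B$. Then

$$D_{\rm KL}(G\|\nu)\gtrsim\min\{\varepsilon^2,1\},\qquad\varepsilon=\frac{\Lambda r_0^3}{nMS_*^2}.$$

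*Proof.* Let $f=V-Q$, with $Q$ from Proposition 1. Then $\partial_sf=W-b$ for a constant $b$. Put $\Omega=\Lambda/(8\sqrt n)$. By monotonicity in $v$ or $r$, the set $\mathcal B'=\mathcal B\cap\{|W-b|\ge\Omega\}$ has at least half the area of $\mathcal B$. Thus $\nu(\mathcal B')\gtrsim1$.

Equations 3 and 5 involve only algebraic operations, exponentials, trigonometric functions on $[0,\pi]$, and their inverses. So (T2) applies, with $t,L,\lambda,n,b,\Omega$ as real parameters. For each $t$, the set $\{s>0:|W-b|\ge\Omega\}$ has at most $N_0$ components, where $N_0$ is universal. On each component, $f$ is monotone with slope at least $\Omega$ in absolute value. The subset on which $|f|\le\eta$ therefore has total length at most $2N_0\eta/\Omega$.

On $\mathcal B$, the variable $t$ ranges over an interval of length at most $M/\sqrt n$. By Eq. 4, the density of $(t,s)$ there is $O(nS_*^2/r_0^3)$. Hence

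$$\nu(\mathcal B'\cap\{|f|\le\eta\})\lesssim\frac{nS_*^2}{r_0^3}\cdot\frac M{\sqrt n}\cdot\frac\eta\Omega\lesssim\frac\eta\varepsilon.$$

For $\eta$ a small multiple of $\varepsilon$, this gives $\nu(|f|>\eta)\gtrsim1$. Now apply Proposition 1. □

Since $\tau\asymp r_0^2$ is bounded, it suffices to obtain $\varepsilon\gtrsim r_0$. Along a subsequence, one of the following cases holds.

**Case 1: $L\to0$ and $r_0\gtrsim1$.** The functions $W/n$, $t$ and $S$ are smooth in $(r,v,L,\lambda/n)$ on the relevant compact set. At $L=0$, we have $W=\lambda-ng'(r^2)$, so $\partial_rW=2nr|g''(r^2)|\gtrsim n$. For small $L$ we may take $\Lambda\asymp n$ and $M,S_*\asymp1$. Thus $\varepsilon\gtrsim1$.

**Case 2: $K=-1$ and $L\gtrsim1$.** On $\mathcal B$ we have $L\le R\le L+T$. Equations 2, 4 and 8 give

$$S\asymp\frac{\sinh L}L,\qquad|g''|\asymp L^{-3},\qquad D\ge\sinh^2L,\qquad\lambda\asymp\frac n{r_0^2},\qquad\partial_vw\asymp Lr_0.$$

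By Eq. 6, we may take $S_*\asymp\sinh L/L$ and $\Lambda\asymp nS_*^2/r_0$.

Next, $|\partial_rw|\le2R$, $S\ge1$ and $0\le g'\le1/(2R)$. The formula for $s$ in Eq. 4 then gives $|\partial_rs|\lesssim1$ and $|\partial_vs|\lesssim r_0$. Since $t^2=w-s$ and $t\ge\sinh L/S\gtrsim L$, we may take $M\asymp r_0$. Thus $\varepsilon\gtrsim r_0$.

**Case 3: $K=1$ and $L\gtrsim1$.** Put $\delta=\sin L+r_0$. Equation 4 and the choice of $J$ give

$$\sin^2R=(\sin L\cos r+v\cos L\sin r)^2+(1-v^2)\sin^2r\asymp\delta^2.$$

Also $R\ge\max\{L-r,\sin R\}\gtrsim1$. Consequently $\pi-R\asymp\delta$, and

$$S\asymp\delta,\qquad|g'|\lesssim\delta^{-1},\qquad|g''|\asymp\delta^{-2}.$$

The differential of $\log_p$ has norm $1/S$, so we may take $M\asymp r_0/\delta$. Then $\varepsilon\gtrsim\Lambda r_0^2/n$. It remains to obtain $\Lambda\gtrsim n/r_0$, for which there are two subcases.

*Suppose that $\sin L\gtrsim r_0$.* We have $D\ge\sin^2L\cos r_0$, so Eq. 8 gives

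$$n+\frac{2\lambda r}{\sin r}D\ge n\Big(1+\frac{\cos^2r_0\sin^2L}{r_0^2}\Big)\gtrsim\frac{n\delta^2}{r_0^2}.$$

For the last inequality, consider $r_0\le\pi/4$ and $r_0>\pi/4$ separately. Since $\sin L\asymp\delta$, Eq. 6 gives $\partial_vW\gtrsim n/r_0$.

*Suppose that $\eta=\sin L/r_0\to0$.* Then $L\to\pi$ and $\delta\asymp r_0$. On $\mathcal B$, Eq. 4 gives

$$\sin R=(1+O(\eta))\sin r,\qquad\cos R=-\cos r+O(\eta),\qquad\partial_rR=-1+O(\eta),$$

as well as $D=O(\eta r_0^2)$ and $\partial_rD=O(\eta r_0)$. Write Eq. 5 as

$$W=\lambda\cos L\cdot\frac rR\cdot\frac{\sin R}{\sin r}-ng'-\frac{2\lambda r}{\sin r}Dg',$$

and note that $\lambda\le n/(2r_0^2)$. We bound the $r$-derivatives of the three terms.

- For the first, $\cos L<0$, $\partial_r(r/R)>0$ and $\partial_r(\sin R/\sin r)=O(\eta/r_0)$. Its derivative is at most $C\eta n/r_0^2$.
- The second has derivative $2nR|g''|\partial_rR\le-cn/r_0^2$.
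- The third has derivative $O(\eta n/r_0^2)$.

Eventually $r_0|\partial_rW|\gtrsim n/r_0$, as required. □

### B.5 Large Hyperbolic Scales (Proposition 3(c))

Here $K=-1$ and $r_0\to\infty$. By Lemma 1(a), $r-r_0=O_P(\sqrt{r_0/n})$ under $\nu$.

**Fixed dimension.** We may assume that the divergences are bounded. Suppose that some linear images of $u$ converge in law under $\nu$ to a law $\Pi$. By Eq. 7, their Gaussian laws under $G$ are tight. A subsequence converges to a possibly degenerate Gaussian $G_\infty$, and

$$D_{\rm KL}(G_\infty\|\Pi)\le\liminf D_{\rm KL}(G\|\nu)<\infty.\tag{13}$$

The identity $\cosh R=\cosh L\cosh r\,(1+v\tanh L\tanh r)$ shows that $R=L+r+O_P(1)$. Hence $R/(L+r_0)\to1$ in probability.

Suppose that $L$ has a finite limit. By Eq. 4, $u/(L+r_0)$ then converges to a nonatomic law on the unit sphere. A Gaussian carried by a sphere is a point mass, which contradicts Eq. 13.

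Thus $L\to\infty$. Consider the linear image $x=y\cosh L/(L+r_0)$. Its direction is uniform and independent of $(r,v)$. By Eq. 4, its length converges in law to $\sqrt{1-v^2}/(1+v)$. So $x$ converges in law to $\Pi_n$, and Eq. 13 applies with $\Pi=\Pi_n$.

It remains to check that $\kappa_d$ is the minimum over all Gaussians. Degenerate ones have infinite divergence. For $X\sim\mathcal N(m,\Sigma)$, the divergence from $\Pi_n$ is

$$n\,\mathbb E\log(1+|X|^2)-\tfrac12\log\det\Sigma+\text{const}.$$

By (T3), we may take $m=0$. If the eigenvalues of $\Sigma$ are $e^{a_i}$, the expectation becomes $\mathbb E\log(1+\sum e^{a_i}Z_i^2)$ with independent standard normal $Z_i$. This is symmetric and convex in $(a_i)$. At fixed determinant it is minimized by an isotropic covariance. The lower limit is therefore at least $\kappa_d$.

**Growing dimension.** Suppose that $n\to\infty$ and $D_{\rm KL}(G\|\nu)\to0$. Take $G_0$ from Proposition 1, and assume that $\tanh L\to a\in[0,1]$. Under $\nu$, the variable $\sqrt n\,v$ converges to a standard normal $Z$. Below, "const" denotes a deterministic term that may depend on the index.

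For $|v|\le1/2$ and $r\ge r_0/2$, Eq. 4 gives $|\partial_rR|+|\partial_vR|\lesssim1$ and $R\gtrsim r_0$. Consequently,

$$\log R=\text{const}+o_P(n^{-1/2}).$$

Equation 4 also gives

$$\frac t{|y|}=\cosh L\,\big(\tanh L\coth r_0+v+o_P(n^{-1/2})\big).$$

Now use $|y|^2=R^2/(1+t^2/|y|^2)$ and $\cosh^{-2}L+\tanh^2L\coth^2r_0\to1$. This yields

$$\log|y|=\text{const}-av+o_P(n^{-1/2}).$$

Under $G_0$, the variable $|y|^2$ is a multiple of a chi-square variable with $n$ degrees of freedom. After centering, $\sqrt n\log|y|$ therefore tends to $\mathcal N(0,1/2)$. Since $\|G_0-\nu\|_{\rm TV}\to0$, we must have $a^2=1/2$. It follows that

$$\log|t|=\text{const}+(a^{-1}-a)v+o_P(n^{-1/2})=\text{const}+av+o_P(n^{-1/2}).$$

The centered pair $\sqrt n(\log|t|,\log|y|)$ thus converges to $(aZ,-aZ)$. This contradicts the independence of $t$ and $y$ under $G_0$. □

### B.6 The Global Moment-Matched Gap (Theorem 2)

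Let $X=r^2$ under the moment-matched transplant, and take expectations under that law. For either sign of $K$, the density of $\nu$ relative to this transplant is proportional to $e^{f_b}$ for some $b$, where $f_b=ng(X)-bX$. Moment matching says that this $b$ is a stationary point of the convex function $\log\mathbb Ee^{f_b}-\mathbb Ef_b$. Hence

$$\Delta=\min_b\ \log\mathbb E\exp(f_b-\mathbb Ef_b).\tag{14}$$

Now let $K=-1$. Then $X=\theta Y$, where $Y$ is Gamma with shape $\alpha=d/2\ge1$ and scale one, and $\theta=\tau/\alpha$.

**The quartic bound.** Subtract an affine function from $ng(\theta y)$ to obtain $\phi$ with $\mathbb E\phi(Y)=\mathbb E[Y\phi(Y)]=0$. By Eq. 2,

$$-2\delta\le\phi''<0,\qquad\delta=n\theta^2/180.$$

Expand $\phi=\sum_{k\ge2}a_k\ell_k$ in orthonormal Laguerre polynomials. The $\ell_k''$ are orthogonal for the weight $Y^2$, with squared norms $k(k-1)$. Two integrations by parts and Bessel's inequality give $\sum k(k-1)a_k^2\le\mathbb E[Y^2\phi''(Y)^2]$. Therefore

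$$\mathbb E\phi(Y)^2\le2\delta^2\alpha(\alpha+1)=2C_d\tau^4=:A^2.$$

We next show that $\phi\le A$. Let $Y^+$ be Gamma with shape $\alpha+1$. Integration by parts gives

$$\mathbb E\phi'(Y^+)=\alpha^{-1}\mathbb E[(Y-\alpha)\phi(Y)]=0.$$

Up to an additive constant, $\phi'(y)$ is a sum of terms $n/(c_j+y)$ with $c_j>0$. It is thus convex in $y$ and concave in $1/y$. Since $\mathbb EY^+=\alpha+1$ and $\mathbb E(1/Y^+)=1/\alpha$, Jensen's inequality gives

$$\phi'(\alpha+1)\le0\le\phi'(\alpha).$$

So $\phi$ attains its maximum at some $y_0\in[\alpha,\alpha+1]$. Taking expectations in $\phi(Y)\ge\phi(y_0)-\delta(Y-y_0)^2$ gives $\phi(y_0)\le\delta(\alpha+1)\le A$.

We finish with the argument of Bennett (1962). On $(-\infty,A]$, the exponential lies below the convex quadratic that is tangent to it at $-A$ and agrees with it at $A$. Taking expectations gives $\mathbb Ee^{\phi(Y)}\le\cosh A$. By Eq. 14,

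$$\Delta\le\log\cosh A\le A^2/2=C_d\tau^4.$$

**The square-root upper bound.** Let $f=n[g(X)-g(\tau)-g'(\tau)(X-\tau)]\le0$. Comparing Eq. 2 with an integral gives $|g''(x)|\le x^{-3/2}/4$. Thus $g(x)-\sqrt x$ is convex, and

$$-\mathbb Ef\le n(\sqrt\tau-\mathbb E\sqrt X)=B_d\sqrt\tau.$$

Equation 14 now gives $\Delta\le B_d\sqrt\tau+\log\mathbb Ee^f\le B_d\sqrt\tau$.

For $\tau\ge1$, we have $|g''|\gtrsim\tau^{-3/2}$ on $[0,2\tau]$. Hence $f\le-cn\tau^{-3/2}(X-\tau)^2$ there, and $f\le-cn\sqrt\tau$ beyond. The density of $X$ is $O(\sqrt d/\tau)$ by Stirling's formula. It follows that $\mathbb Ee^f\lesssim\tau^{-1/4}$.

**The lower bound.** Let $\tau\ge1$, so that $r_0\ge1/2$. Write $H$ for differential entropy. Since $U''\ge2\lambda$,

$$\Delta=-H(r)+\mathbb EU(r)\ge-H(r)-\log q(r_0)+\lambda\mathbb E(r-r_0)^2.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}r\le\tau/d$, so $H(r)\le\frac12\log(2\pi e\tau/d)$. On $[r_0,\infty)$ we have $U''\lesssim n/r_0$, so $q(r_0)\lesssim\sqrt{n/r_0}$. As $r_0\asymp\sqrt\tau$, the first two terms total at least $-\frac14\log\tau-C$. For the third,

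$$\lambda\mathbb E(r-r_0)^2\ge\frac n{2r_0}\big(\tau+r_0^2-2r_0\mathbb Er\big)\ge n(\sqrt\tau-\mathbb Er)=B_d\sqrt\tau.\qquad\square$$

### B.7 Matching Constructions (Proposition 4)

**The sphere at small scales.** For $K=-1$, part (a) follows from Theorem 2, so let $K=1$. Then $X$ is a Gamma variable of shape $\alpha=d/2$ and some mean $\tau'$, conditioned on $X<\pi^2$. The conditional mean is increasing in $\tau'$ and equals $\tau'(1+O(\tau'))$ for small $\tau'$. Thus $\tau'=\tau(1+O(\tau))$.

By Stirling's formula, the unconditioned density at $x$ is at most

$$C\frac{\sqrt\alpha}x\exp\!\Big[-\alpha\Big(\frac x{\tau'}-1-\log\frac x{\tau'}\Big)\Big].\tag{15}$$

Put $\theta=\tau'/\alpha$ and $\ell(x)=x^2-2(\alpha+1)\theta x+\alpha(\alpha+1)\theta^2$. Let $E_3$ be the remainder in the second-order Taylor expansion of $g$ at $\tau'$. The function

$$f=\tfrac n2g''(\tau')\ell+nE_3$$

differs from $ng$ by an affine function. It satisfies $f''\le-n/90$, $f(\tau')=O(\tau^2)$ and $f'(\tau')=O(\tau)$. Hence $\sup f\lesssim\tau^2$.

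On $[0,8]$ we have $|E_3(x)|\lesssim|x-\tau'|^3$. On $[8,\pi^2)$ we have $|E_3(x)|\lesssim1+|\log(\pi^2-x)|$, while Eq. 15 is $O(e^{-cd/\tau})$. By (T1), it follows that $\|nE_3(X)\|_3\lesssim\tau^3$.

Before conditioning, $\mathbb E\ell(X)^2=2\alpha(\alpha+1)\theta^4$, and $\|\ell(X)\|_3\lesssim\|\ell(X)\|_2$ by (T1). Conditioning increases these moments by a factor of at most $1+O(\tau)$. Since $g''(\tau')=-1/90+O(\tau)$,

$$\operatorname{Var}f\le2C_d\tau^4(1+O(\tau)),\qquad\mathbb E|f-\mathbb Ef|^3\lesssim\tau^6,\qquad f-\mathbb Ef\lesssim\tau^2.$$

Expanding the exponential in Eq. 14 proves (a).

**The sphere at all scales.** Use the centered isotropic transplant at $o$ with variance $r_0^2/n$. Equation 8 says that $\lambda=n/(2r_0^2)+ng'(r_0^2)$. Thus $d\nu/dG\propto e^f$, where

$$f=n\big[g(X)-g(r_0^2)-g'(r_0^2)(X-r_0^2)\big]\le0,$$

and $D_{\rm KL}(G\|\nu)\le\mathbb E|f|$.

Before conditioning, $X$ has mean $dr_0^2/n\le\pi^2/2$, and $\mathbb E(X-r_0^2)^2\lesssim1/n$. Conditioning retains at least half the mass. On $[0,8]$, $|f|\lesssim n(X-r_0^2)^2$. On $[8,\pi^2)$, $|f|\lesssim n(1+|\log(\pi^2-X)|)$, and Eq. 15 bounds the density by $Ce^{-cd}$. Hence $\mathbb E|f|\lesssim1$, which proves (b) for $K=1$.

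**Hyperbolic space with a distant base point.** For $r_0\le1$, part (b) follows from Theorem 2. Assume that $r_0\ge1$, and write

$$t=L+h,\qquad y=\frac L{\sinh L}\,x.$$

The density of $(h,x)$ under $\nu$ is $Z_\lambda^{-1}e^{-\lambda r^2}(S(w)/S(L^2))^n$, where $Z_\lambda$ is the normalizing constant of $\nu$. As $L\to\infty$, Eq. 3 gives the horospherical limits

$$S(w)/S(L^2)\to e^h,\qquad2\cosh r\to e^h(1+|x|^2+e^{-2h}).$$

We have $|\log(S(w)/S(L^2))|\le|h|+|x|$. Moving first along the axis and then transversally gives $r\le|h|+|x|e^{|h|+|x|}$. Dominated convergence therefore shows that, for independent nondegenerate Gaussians $h$ and $x$,

$$\Delta^*\le-H(h)-H(x)+\mathbb E[\lambda r^2-nh]+\log Z_\lambda,\tag{16}$$

where $r$ is now given by the limiting formula.

Put $a=\tanh r_0$. Choose $h=\log\cosh r_0+h'$ and $x=ax'$, where $h'\sim\mathcal N(0,1/(2\lambda))$ and $x'\sim\mathcal N(0,\beta I_n)$. Then

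$$\log\frac{\cosh r}{\cosh r_0}=h'+Y,\qquad Y=\log\frac{1+a^2|x'|^2+(1-a^2)e^{-2h'}}2.$$

Convexity of $\log\cosh$ gives

$$r-r_0\le\frac{h'+Y}a,\qquad|r-r_0|\le\frac{r_0}{\log\cosh r_0}\,|h'+Y|.\tag{17}$$

By Eq. 8, $\lambda(r^2-r_0^2)=\lambda(r-r_0)^2+(n/a)(r-r_0)$. The bound $U''\ge2\lambda$ gives

$$Z_\lambda\le\omega_n\sinh^n(r_0)\,e^{-\lambda r_0^2}\sqrt{\pi/\lambda}.$$

Substituting these into Eq. 16 yields

$$\Delta^*\le\big[\log\omega_n-H(x')\big]+\frac n{a^2}\mathbb EY+\Big[\lambda\mathbb E(r-r_0)^2-\frac12\Big].\tag{18}$$

For (b), take $\beta=1/n$. The first bracket is bounded by Stirling's formula. Since $1/\lambda\le2r_0/n$, Jensen's inequality gives

$$n\,\mathbb EY\le\frac{n(e^{2r_0/n}-1)}{2\cosh^2r_0}\le\frac{e^{2r_0}-1}{2\cosh^2r_0}\le2.$$

Also $|Y|\le\big||x'|^2-1\big|+2|h'|$. By Eq. 17, the last bracket is at most $C(1+\lambda/n)\lesssim1$. This proves (b).

For (c), fix $n$ and $\beta$, and let $r_0\to\infty$. Then $a\to1$ and $\lambda\to0$. Because $\operatorname{Var}h'\le r_0$, the variable $\log(1+4e^{-2(r_0+h')})$ tends to zero in $L^2$. Hence $Y\to\log((1+|x'|^2)/2)$ in $L^2$.

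By Eq. 17, the last bracket in Eq. 18 has upper limit at most zero. The other terms converge to

$$\log\omega_n-H(x')+n\,\mathbb E\log\frac{1+|x'|^2}2=D_{\rm KL}\big(\mathcal N(0,\beta I_n)\,\|\,\Pi_n\big).$$

Minimizing over $\beta$ proves (c). □
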